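# Integrable Lagrange Multipliers in Convex Programs: A Short Proof of the Morand–Reffett Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morand and Reffett (2015) proved that a solution of a convex program on $L_\infty$ has a Lagrange multiplier and that all its multipliers lie in $L_1$. They assume a non-atomic probability space, Slater's condition, and five conditions on how the program responds when a decision is changed on small sets. We give a short proof which uses neither the Yosida–Hewitt theorems nor dominated convergence, and which needs only three of the five conditions. It rests on the observation that, without atoms, their insensitivity condition forces the constraint operator to be local. Countable additivity of a multiplier then follows from one inequality.

A second short argument, using all five conditions, gives the same conclusion when atoms are allowed. It covers in particular the space $l^\infty$ of deterministic growth theory.

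## 1 Introduction

A Lagrange multiplier can be read as a list of prices only if it acts on commodities by summation or integration. For the convex program

$$\min F(x),\qquad \phi(x)\le 0,\qquad x\in L_\infty,$$

a separation argument yields a multiplier in the norm dual of $L_\infty$. The real task is to show that this multiplier belongs to $L_1$.

The customary method appears in Bewley (1972) and Prescott and Lucas (1972). Following Yosida and Hewitt (1952), one splits the functional into a countably additive part and a purely finitely additive part. One then finds small sets that carry the second part, and eliminates it by changing the optimal decision on those sets. Dechert (1982) and Le Van and Saglam (2004) developed this method for programs in $l^\infty$. The same decomposition is standard in stochastic programming, from Rockafellar and Wets (1976) to Evstigneev, Vanaei and Zhitlukhin (2025).

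The main result of Morand and Reffett (2015, Theorem 2) extends the $l^\infty$ theory to $L_\infty$ under Condition 1 and Assumption 1 below. Their proof treats the two parts of the multiplier separately. One is handled by dominated convergence, the other by a limit in norm, and complementary slackness combines the results.

Section 2 proves their theorem without splitting the multiplier. We apply their insensitivity condition to a change that leaves the decision *as it was*. On a non-atomic space, this shows that two admissible decisions which agree on an event have the same constraint values on that event. Hence switching from the optimum to a Slater point with slack $\varepsilon$ on an event $A$ preserves feasibility and creates slack $\varepsilon$ on $A$. The mass that a multiplier gives to $A$ is then at most $1/\varepsilon$ times the cost of the switch, and this cost tends to zero as $A$ shrinks.

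Although their theorem is stated for non-atomic measures, Morand and Reffett also apply it in $l^\infty$, and they remark that their conditions are needed for only one pair of decisions. Section 3 proves this wider version, again without a decomposition. Section 4 states the two textbook theorems we use.

Several ingredients are borrowed. Theorem 1 and its proof are classical (see Luenberger (1969), Section 8.3). The switch to a Slater point comes from Le Van and Saglam and from Morand and Reffett. Deducing countable additivity of a supporting functional from continuity along monotone sequences is familiar for monotone convex functionals; see Owari (2013) and Cheridito, Kupper and Tangpi (2015). The choice of sets in Section 3 is a standard exhaustion device, of the kind behind the Yosida–Hewitt theorems and the biting lemma of Brooks and Chacon (1980). To our knowledge, the new points are the reduction to local constraints (Lemma 2) and the use of the single estimate (6) in place of the decomposition.

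## 2 Convex Stochastic Programs

Let $(S,\mathcal F,P)$ be a probability space and write $L_\infty=L_\infty(S,\mathcal F,P)$. Relations between functions are understood to hold almost everywhere. We study the program

$$\min F(x)\quad\text{subject to}\quad \phi(s,x)\le 0,\quad x\in L_\infty. \tag{1}$$

Here $F$ and each $\phi(s,\cdot)$ are convex functions from $L_\infty$ to $\mathbb R\cup\{+\infty\}$, and $\phi(x)=\phi(\cdot,x)$ is measurable. Put

$$C=\{x: F(x)<+\infty\},\qquad \Gamma=\{x:\phi(x)\in L_\infty\}.$$

Morand and Reffett also require $F$ to be bounded near some point. We do not need this.

**Condition 1 (Slater).** *There are $x'\in C$ and $\varepsilon>0$ with $\phi(x')\le-\varepsilon$.*

Throughout, $x^*$ is a solution of (1), so that $F(x^*)\le F(x')<+\infty$. As in Morand and Reffett, $x^*$ and $x'$ are taken to lie in $\Gamma$, so that functionals can be evaluated at $\phi(x^*)$ and $\phi(x')$.

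A *valuation* associated with $x^*$ is a positive continuous linear functional $\Lambda$ on $L_\infty$ such that $\langle\Lambda,\phi(x^*)\rangle=0$ and

$$F(x)+\langle\Lambda,\phi(x)\rangle\ge F(x^*)\qquad\text{for all }x\in\Gamma. \tag{2}$$

It is a *price system* if there is $p\in L_1^+$ with $\langle\Lambda,z\rangle=\int pz\,dP$ for all $z\in L_\infty$.

### 2.1 Existence of a valuation

We include the classical argument to keep the paper self-contained.

**Theorem 1.** *Under Condition 1, $x^*$ has an associated valuation.*

*Proof.* The set

$$Z=\{(r,z)\in\mathbb R\times L_\infty:\ r>F(x)-F(x^*)\text{ and }z\ge\phi(x)\text{ for some }x\in C\}$$

is convex. It omits $(0,0)$ because $x^*$ is optimal, and it contains the open set $U=\{(r,z): r>F(x')-F(x^*),\ \|z\|<\varepsilon\}$. By separation, there is a nonzero continuous linear functional $(r,z)\mapsto cr+\langle\Lambda,z\rangle$ which is nonnegative on $Z$. It is therefore strictly positive on the open set $U$.

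Since $U$ contains a point $(r,0)$ with $r>0$, we have $c>0$, and we may scale to $c=1$. Thus

$$F(x)+\langle\Lambda,z\rangle\ge F(x^*)\qquad\text{whenever }z\in L_\infty\text{ and }z\ge\phi(x).$$

Taking $z=\phi(x)$ gives (2). Taking $x=x^*$ and $z\ge0$ gives $\Lambda\ge0$. Finally, $\langle\Lambda,\phi(x^*)\rangle$ is nonnegative by (2) and nonpositive by feasibility. □

### 2.2 Existence of a price system

Write $\{A_n\}\downarrow0$ for a decreasing sequence in $\mathcal F$ with $P(A_n)\to0$. The hypothesis of Morand and Reffett is the following, with their numbering.

**Assumption 1.** *For every $\{A_n\}\downarrow0$ and all $x,y\in C\cap\Gamma$, the decisions $x^n=\chi_{A_n}y+(1-\chi_{A_n})x$ have these properties.*

- *1(i). $x^n\in C\cap\Gamma$ for all large $n$.*
- *1(ii). $F(x^n)\to F(x)$.*
- *1(iii). For each large $k$, $\phi(s,x^n)\to\phi(s,x)$ on $S\setminus A_k$.*
- *1(iv). There is $M>0$ such that $\|\phi(x^n)\|\le M$ for all large $n$.*
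- *1(v). For each large $n$ and each $\eta>0$, there is $m$ such that $|\phi(x^n)-\phi(y)|\le\eta$ on $A_m$.*

Their wording imposes 1(ii)–1(v) on all $x,y\in L_\infty$. That version implies ours, and it also gives $\Gamma=L_\infty$ (take $x=y$ in 1(iv)). Condition 1(v) is the insensitivity condition.

For a valuation $\Lambda$, set $\mu(A)=\langle\Lambda,\chi_A\rangle$. This set function is finite, nonnegative and finitely additive, and it vanishes on null sets.

**Lemma 1.** *If $\mu(A_n)\to0$ whenever $\{A_n\}\downarrow0$, then $\Lambda$ is a price system.*

*Proof.* The hypothesis applies to every sequence decreasing to $\emptyset$, so $\mu$ is countably additive. Let $p\in L_1^+$ be its Radon–Nikodym density. Then $\langle\Lambda,z\rangle=\int pz\,dP$ for simple functions $z$, and these are norm dense in $L_\infty$. □

The next lemma is the key step.

**Lemma 2 (Locality).** *Let $P$ be non-atomic and let 1(v) hold. If $x,y\in C\cap\Gamma$ agree on $A\in\mathcal F$, then $\phi(x)=\phi(y)$ on $A$.*

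*Proof.* Otherwise, for some $\eta>0$, we have $|\phi(x)-\phi(y)|>\eta$ on a set $E\subset A$ of positive measure. Since $P$ has no atoms, there is a sequence $\{A_n\}\downarrow0$ of subsets of $E$, each of positive measure. Because $x=y$ on $A_n$, the decision $x^n$ of Assumption 1 is $x$ itself for every $n$. So 1(v) gives $|\phi(x)-\phi(y)|\le\eta$ on some $A_m\subset E$, a contradiction. □

#### 2.2.1 Main existence result

**Theorem 2 (Morand and Reffett).** *Let $P$ be non-atomic, and let Condition 1 and Assumption 1 hold. Then every solution $x^*$ of (1) has an associated price system, and every valuation associated with $x^*$ is a price system. Only parts 1(i), 1(ii) and 1(v) of Assumption 1 are needed.*

*Proof.* By Theorem 1, it suffices to show that an arbitrary valuation $\Lambda$ is a price system. Given $\{A_n\}\downarrow0$, put $x^n=\chi_{A_n}x'+(1-\chi_{A_n})x^*$. For large $n$, 1(i) gives $x^n\in C\cap\Gamma$. Lemma 2, applied on $A_n$ and on its complement, then gives

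$$\phi(x^n)=\chi_{A_n}\phi(x')+(1-\chi_{A_n})\phi(x^*)\le-\varepsilon\chi_{A_n}. \tag{3}$$

By positivity of $\Lambda$, inequality (2) and 1(ii),

$$\varepsilon\mu(A_n)\le-\langle\Lambda,\phi(x^n)\rangle\le F(x^n)-F(x^*)\longrightarrow0. \tag{4}$$

Lemma 1 completes the proof. □

**Remark.** Under 1(i) and 1(v), with $P$ non-atomic, the equality in (3) holds for large $n$ with any pair from $C\cap\Gamma$ in place of $(x^*,x')$. It implies 1(iii) and 1(iv), which explains why these are not needed. In this sense the general non-atomic case behaves exactly like the case of pointwise constraints $\phi(s,x(s))\le0$, which Morand and Reffett single out in their Section 3.2.

## 3 Extensions

### 3.1 Arbitrary probability measures

Lemma 2 can fail when $P$ has atoms. It is also unavailable if Assumption 1 is known only for the pair $(x^*,x')$. In both situations it is enough to use one sequence of shrinking sets that retains as much mass as possible. The following proof is independent of Lemma 2 and Theorem 2.

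**Theorem 3.** *Let $P$ be any probability measure, let Condition 1 hold, and let $x^*$ solve (1). Suppose that 1(i)–1(v) hold for every $\{A_n\}\downarrow0$ and the single pair $(x,y)=(x^*,x')$. Then $x^*$ has an associated price system, and every valuation associated with $x^*$ is a price system.*

*Proof.* Let $\Lambda$ be any valuation, and put

$$\delta=\inf_{t>0}\ \sup\{\mu(E):P(E)\le t\}.$$

Then $\limsup\mu(B_n)\le\delta$ whenever $P(B_n)\to0$. By Theorem 1 and Lemma 1, it suffices to prove $\delta=0$.

Choose $E_k$ with $P(E_k)\le2^{-k}$ and $\mu(E_k)>\delta-1/k$. The sets $A_n=\bigcup_{k\ge n}E_k$ satisfy

$$\{A_n\}\downarrow0,\qquad \mu(A_n)\ge\delta\quad\text{for all }n. \tag{5}$$

Put $x^n=\chi_{A_n}x'+(1-\chi_{A_n})x^*$, fix $\eta>0$, and let $B_n=A_n\cup\{\phi(x^n)>\eta\}$. By 1(iii), $\phi(x^n)\to\phi(x^*)\le0$ almost everywhere, so $P(B_n)\to0$.

For each large $n$, Condition 1 and 1(v) give $m\ge n$ with $\phi(x^n)\le-\varepsilon/2$ on $A_m\subset B_n$. Moreover, $\phi(x^n)\le M$ on $B_n\setminus A_m$ by 1(iv), and $\phi(x^n)\le\eta$ outside $B_n$. Hence

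$$\phi(x^n)\le\eta+M\chi_{B_n}-(M+\varepsilon/2)\chi_{A_m}. \tag{6}$$

Applying $\Lambda$, and using 1(i), (2) and (5), we obtain

$$F(x^*)-F(x^n)\le\eta\mu(S)+M\mu(B_n)-(M+\varepsilon/2)\delta.$$

The left side tends to $0$ by 1(ii), and $\limsup\mu(B_n)\le\delta$. Therefore $\varepsilon\delta/2\le\eta\mu(S)$. Since $\eta>0$ was arbitrary, $\delta=0$. □

### 3.2 Countably many commodities

The preceding proof uses Assumption 1 along one sequence only, and any sequence satisfying (5) will do. Take $S=\mathbb N=\{0,1,\dots\}$ and $P(\{t\})=2^{-(t+1)}$, so that $L_\infty=l^\infty$. Every set of measure less than $2^{-n}$ is contained in the tail $T_n=\{n,n+1,\dots\}$. The tails therefore satisfy (5) for every valuation.

Consequently, in $l^\infty$ the conclusion of Theorem 3 holds under Condition 1 as soon as 1(i)–1(v) are verified for $(x^*,x')$ along the tails. This is the setting of Dechert (1982) and Le Van and Saglam (2004). It is also the form of the theorem that Morand and Reffett use for deterministic growth models in their Section 4.1.

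## 4 Appendix: Mathematical Tools

Beyond elementary measure theory, the proofs use only the following two results. Both can be found in Aliprantis and Border (1999).

**Separation theorem.** *Let $Z$ be a convex subset of a real normed space, with nonempty interior and $0\notin Z$. Then some nonzero continuous linear functional is nonnegative on $Z$.*

**Radon–Nikodym theorem.** *Let $\mu$ be a finite, nonnegative, countably additive measure on $(S,\mathcal F)$ which vanishes on $P$-null sets. Then there is $p\in L_1^+$ such that $\mu(A)=\int_A p\,dP$ for all $A\in\mathcal F$.*
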